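# Waiting Time of Freeway Networks without Merge Junctions under Ramp Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramp metering is meant to shorten travel times, but the known network-level guarantees for vehicle-level policies concern throughput. In this paper, we study the mean on-ramp waiting time in the slot model of Pooladsanj, Savla, and Ioannou. The network is acyclic, has $n$ segments and no merge junction, and has maximum load $\rho<1$. Arrivals are Bernoulli, on-ramps are first-in first-out, and vehicles join at the free flow speed. If routes follow split ratios up to a constant factor, we show that the greedy policy has mean waiting time
$$O\!\left(\frac{\log^{3/2}\big(1+\min\{n,\,1/(1-\rho)\}\big)}{1-\rho}\right).$$
This order is optimal. On a long uniform freeway near capacity, a matching lower bound holds for every policy that does not see the routes of waiting vehicles. If $1-\rho\le n^{-5}$, it holds even for policies that know all routes and future arrivals. For general routing matrices, the waiting time of the greedy policy can be of order $n/(1-\rho)$. We design a coordinated policy, which uses the demand statistics but not individual routes, whose waiting time is $O(\log^3 n/(1-\rho))$ as $\rho\to1$ for every routing matrix.

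## I. Introduction

Ramp metering keeps a freeway in free flow by making vehicles wait at the on-ramps. In this paper, we ask how much waiting is unavoidable, and how it depends on the size and the load of the network. Our starting point is the microscopic model of Pooladsanj, Savla, and Ioannou [1], [2], in which a vehicle is released only into a safe gap. They show that their policy maximizes the throughput when there is no merge junction and vehicles join at the free flow speed. Travel time, the usual objective of ramp metering [3], is evaluated in [1] by simulation. Throughput says little about it: in these networks the throughput is maximized even by the *greedy* policy, which uses every safe gap.

Two kinds of delay estimates are available in related models. The first kind charges a term of order $1/(1-\rho)$ to each heavily loaded segment. This is the form of the delay under proportionally fair metering in the Brownian motorway model of Kelly and Williams [4], and of the bounds obtained from product-form networks [5], [6]. For a trip through $n$ such segments it gives $n/(1-\rho)$. The second kind is independent of $n$ and concerns symmetric networks. Coffman, Kahale, and Leighton [7] bound the waiting time of the greedy policy by a constant, for fixed $\rho$, on a ring with geometric trip lengths. Kahale and Leighton [8] obtain a bound of order $(1-\rho)^{-2}$ for a rule that uses destinations and stores traffic inside the network; see [9] for a survey. To our knowledge, the optimal joint dependence on $n$ and $\rho$ has not been determined, even for a single uniform freeway.

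We prove three results for acyclic networks without merge junctions.

1. If routes follow split ratios up to a constant factor, the greedy policy has waiting time $O(L^{3/2}/(1-\rho))$, where $L=\log(1+\min\{n,1/(1-\rho)\})$. This holds for every size, every load, and every pattern of arrival rates (Theorem 1).
2. For any fixed network and routing matrix, a coordinated policy that knows the demand has waiting time $O(\log^3n/(1-\rho))$ as $\rho\to1$ (Theorem 2). The greedy policy can be of order $n/(1-\rho)$. Thus, leaving safe gaps unused can improve the dependence on $n$ exponentially, although it cannot improve the throughput.
3. On a long uniform freeway near capacity, the order $L^{3/2}/(1-\rho)$ cannot be improved without knowing the routes of waiting vehicles. If $1-\rho\le n^{-5}$, no information improves it (Theorem 3). In particular, no bound of the form $C/(1-\rho)$ holds uniformly over freeways.

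The exponent $3/2$ comes from the up-right matching theorem of Shor [10] and Leighton and Shor [11]; see also [12]. That theorem has been applied to bin packing [10] and to storage allocation [13]. We reach it by following the last emptying times of the queues upstream, as in the stability proof of [1]. We then show that vehicles leaving the freeway make the resulting recursion contract. The coordinated policy borrows the idea of matching a Gaussian covariance to a dyadic factorization from differential privacy [14], [15]. Its new ingredient is a factorization of the noise caused by unknown routes.

Section II describes the model, and Section III states the results. Section IV gives examples, and Section V concludes. The proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean or operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

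## II. Problem Formulation

### A. Network Topology

The mainline consists of $n\ge2$ single-lane segments, which we call *links*. It is acyclic and has no merge junction. Each link therefore has at most one *parent* immediately upstream, and any number of *children*. A link without a parent is a *root*.

Link $i$ has an on-ramp, also called $i$, at its tail, and an off-ramp at its head. A missing ramp is represented by zero demand. A *route* is a directed path of links. Each on-ramp holds a first-in first-out queue of unlimited capacity.

### B. Vehicle-Level Objectives

As in [1], a released vehicle joins the mainline at the free flow speed, and exiting vehicles cause no obstruction. The time unit is the minimum safe headway $\tau$ at that speed. Link traversal times are integers.

The mainline is covered by *slots* that move at the free flow speed, one time unit apart. If each slot holds at most one vehicle, the safety constraints of [1] are met and no vehicle slows down. We label a slot by the time $t$ at which it enters its root. At a diverge junction, slot $t$ continues as slot $t$ on every branch, and its occupant takes at most one of them. All processes below are indexed by this label.

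### C. Demand Model

Let $A_i(t)\in\{0,1\}$ indicate an arrival at on-ramp $i$ in the step just before slot $t$ passes. These variables are independent, with $\mathbb E A_i(t)=\lambda_i$. Each vehicle draws its route independently from the row of a routing matrix $R$ that belongs to its on-ramp.

Let $P_{ij}$ be the probability that a vehicle from on-ramp $i$ uses link $j$, so that $P_{ii}=1$. Define
$$\rho_j=\sum_i\lambda_iP_{ij},\qquad \rho=\max_j\rho_j,\qquad \varepsilon=1-\rho,\qquad \Lambda=\sum_i\lambda_i .$$
We assume $\varepsilon>0$ and disregard links with zero load. We write
$$L=\log\big(1+\min\{n,1/\varepsilon\}\big).$$

If $j$ is a child of $l$, let $\beta_j$ be the fraction of the traffic on $l$ that does not continue to $j$. Thus,
$$\rho_j=(1-\beta_j)\rho_l+\lambda_j. \tag{1}$$

**Definition 1.** The demand is *$\kappa$-regular*, where $\kappa\ge1$, if
$$\frac{\beta_j}{\kappa}\,P_{il}\;\le\;P_{il}-P_{ij}\;\le\;\kappa\beta_j \tag{2}$$
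whenever $j$ is a child of $l$, and $i$ is an on-ramp at or upstream of $l$ with $\lambda_i>0$.

In the split ratio model, turning probabilities do not depend on a vehicle's origin. Then $P_{il}-P_{ij}=\beta_jP_{il}$. Hence every such demand is $1$-regular, whatever its ratios and arrival rates.

### D. Ramp Metering and Performance Metric

When an empty slot passes an on-ramp, a *policy* decides whether to release the first waiting vehicle into it. No other releases are allowed. Policies may be randomized. A policy is *route-blind* if it has no information about a vehicle's route before releasing that vehicle.

Let $Q_i(t)$ be the queue size at on-ramp $i$ after slot $t$ has passed, with $Q_i(0)=0$. Following Little's law, we define the *mean waiting time* of a policy $\pi$ as
$$W_\pi=\limsup_{T\to\infty}\frac1{\Lambda T}\sum_{t=1}^T\sum_i\mathbb E\,Q_i(t).$$
The time spent on the mainline does not depend on the policy. Minimizing $W_\pi$ is therefore the same as minimizing the mean total travel time.

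## III. Main Results

### A. Greedy Policy

**Definition 2 (Greedy policy).** Each on-ramp releases a vehicle whenever it has one and the passing slot is empty.

Up to the order of events within a step, this is the DRRA policy of [1] in free flow, with cycle length one and all allocated rates equal to one.

**Theorem 1.** *For every $\kappa\ge1$ there is a constant $C_\kappa$ such that, for every network as in Section II and every $\kappa$-regular demand with $\rho<1$,*
$$W_{\rm greedy}\le C_\kappa\,\frac{L^{3/2}}{1-\rho}.$$

*Proof.* See Appendix B. ∎

**V2I communication requirements:** an on-ramp needs only the occupancy of the passing slot. It needs no information about the demand or the routes.

### B. Coordinated Policy for Arbitrary Routing

Theorem 1 fails without regularity; see Section IV-B. For the general case, fix $R$ and a vector $\lambda^*$ with maximum load one, and let $\lambda=(1-\varepsilon)\lambda^*$. Vectors in this subsection are indexed by the on-ramps with $\lambda_i^*>0$. Call $u\ge0$ *feasible* if $\sum_iu_iP_{ij}\le1$ for all $j$. Let $d$ be the longest time that a slot spends in the network.

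**Definition 3 (Linear Feedback policy (LF)).** The design parameters are a matrix $\Gamma$ and a number $H>0$.

- **(M1)** Slot $t$ is assigned a feasible vector $u=u(t)$. If the slot reaches on-ramp $i$ unclaimed, the on-ramp *claims* it with probability $u_i/(1-\sum_{a\ne i}u_aP_{ai})$. Let $D_i(t)$ indicate such a claim.
- **(M2)** A claimed slot receives the first waiting vehicle. If there is none, it receives a virtual vehicle with a route drawn from $R$. The claim covers the links of that vehicle's route.
- **(M3)** The policy works in cycles of $\lceil H/\varepsilon^2\rceil$ slots. Within a cycle, number the slots from $1$, put $z(t)=0$ for $t\le0$, and set
$$\begin{aligned}
u(t)&=\lambda+\frac{\varepsilon}{2n}\mathbf 1+\varepsilon\,\Gamma z(t-1-d),\\
\xi(t)&=A(t)-\lambda-D(t)+u(t),\\
z(t)&=(I-\varepsilon^2\Gamma)z(t-1)+\varepsilon\,\xi(t).
\end{aligned}\tag{3}$$
- **(M4)** If this $u(t)$ is infeasible, or $\|z(t-1-d)\|>\varepsilon^{-1/2}$, the last term of $u$ is dropped from slot $t$ to the end of the cycle. The remaining vector is always feasible.

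**Theorem 2.** *There is an absolute constant $C$ with the following property. For every network as in Section II, every routing matrix, and every $\lambda^*$ with maximum load one, there are $\Gamma$ and $H$ such that*
$$\limsup_{\varepsilon\to0}\ \varepsilon\,W_{\rm LF}\le C\log^3n.$$
*If each on-ramp has a single route, the bound improves to $C\log^2n$.*

*Proof.* See Appendix C, where $\Gamma$ and $H$ are constructed. ∎

**V2I communication requirements:** the on-ramps share their arrivals and claims, and track which slots are claimed. The delay $d$ in (3) ensures that $u(t)$ is known before slot $t$ enters the network. The policy is route-blind, but it uses $\lambda$ and $R$.

### C. A Lower Bound

The *uniform freeway* is a line of links $1,\dots,n$. A vehicle exits after each link with probability $1/n$, and always exits after link $n$. The arrival rates are $\lambda_1=\rho$ and $\lambda_i=\rho/n$ for $i\ge2$. Every link has load $\rho$, and the demand is $1$-regular.

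**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, on the uniform freeway with $\min\{n,1/\varepsilon\}\ge n_0$,*
$$W_\pi\ge c\,\frac{L^{3/2}}{1-\rho}$$
*in each of the following cases:*

- *(a) $\pi$ is route-blind;*
- *(b) $\varepsilon\le n^{-5}$ and $\pi$ is any policy, possibly knowing all arrivals and routes in advance.*

*Proof.* See Appendix D. ∎

*Remark 1.* Fix $\kappa$, and let $n$ and $1/\varepsilon$ be large. Among $\kappa$-regular instances with at most $n$ links and load $\rho$, the worst value of $\inf_\pi W_\pi$ is $\Theta(L^{3/2}/\varepsilon)$, where the infimum is over all policies. The upper bound is Theorem 1. For the lower bound, apply Theorem 3(b) with $\min\{n,\lfloor\varepsilon^{-1/5}\rfloor\}$ links.

## IV. Examples

### A. Regular Demand without Split Ratios

Consider a line with equal arrival rates. Let trip lengths be uniform on $[h]$, truncated at the end of the line. Suppose that $g\le h$ on-ramps contribute to link $l<n$. Then
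$$\beta_{l+1}=\frac{g/h}{\sum_{x=0}^{g-1}(1-x/h)}\in\Big[\frac1h,\frac2h\Big].$$
Also, $P_{il}-P_{i,l+1}=1/h$ whenever $P_{il}>0$. Hence the demand is $2$-regular, and Theorem 1 applies uniformly in $h$ and $n$.

### B. A Freeway on which Metering Is Needed

Consider a line with $n\ge3$ links. On-ramps $1$ and $2$ have $\lambda_i^*=(1-1/n)/2$, and their vehicles travel to the end. Every other on-ramp has $\lambda_i^*=1/n$, and its vehicles use one link.

Under the greedy policy, $Q_1=0$, and $Q_2$ is a reflected random walk with increments $A_1+A_2-1$. Fact (F3) in Appendix A gives $\mathbb EQ_2\le n/4$ for all $\varepsilon$.

For $j\ge3$, the sum $Q_2+Q_j$ dominates the reflected walk with increments $A_1+A_2+A_j-1$. This walk has drift $-\varepsilon$ and stationary mean $(\sigma^2+\varepsilon^2-\varepsilon)/(2\varepsilon)$, where $\sigma^2$ is the variance of an increment. The limit of $\sigma^2$ is at least $4/9$, and $\Lambda\le2$. Therefore,
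$$\liminf_{\varepsilon\to0}\varepsilon W_{\rm greedy}\ge\frac{n-2}{9},\qquad\text{whereas}\qquad \limsup_{\varepsilon\to0}\varepsilon W_{\rm LF}\le C\log^2n .$$
Under the greedy policy, every small on-ramp pays separately for the same fluctuation of the through traffic.

## V. Conclusion and Future Work

For acyclic networks without merge junctions and with regular demand, we determined the worst-case order of the optimal waiting time in large, heavily loaded networks. The greedy policy attains it. For arbitrary routing matrices, the worst-case heavy-traffic coefficient lies between $c\log^{3/2}n$ and $C\log^3n$, and its exact order remains open. Merge junctions, cyclic networks, and merging below the free flow speed are not covered by our results.

## Appendix A: Performance Analysis Tools

Call a subset of the unit square *monotone* if, with each point, it contains all points above it and to its left. Place a Poisson number of uniform points in the square, with mean $\nu$, and give them independent fair signs. Let $\Phi(\nu)$ be the expected maximum, over monotone sets, of the sum of the signs in the set. We use the following known facts.

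**(F1)** *Up-right matching* [10]–[12]. We have $\Phi(\nu)\le C\sqrt\nu\log^{3/4}(2+\nu)$, and $\Phi(\nu)\ge c\sqrt\nu\log^{3/4}\nu$ for large $\nu$. The theorem is usually stated for the expected number of unmatched points in a maximum up-right matching, with equally many points of each sign. By Hall's theorem, the number of unmatched points of one sign is the maximum above, up to a reflection. Passing to Poisson numbers of points changes the expectation by $O(\sqrt\nu)$.

**(F2)** *Mean central limit theorem* [16]. A sum of independent centered variables bounded by $1$ can be coupled with a centered Gaussian of the same variance so that the expected absolute difference is at most $1$. By taking limits, the same holds for a Poisson number of fair signs.

**(F3)** *Kingman's bound* [17]. Consider a random walk from $0$ whose i.i.d. increments have mean $-a<0$ and variance $\sigma^2$. Its expected maximum is at most $\sigma^2/(2a)$.

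**(F4)** By Jensen's inequality, adding an independent centered process to a process does not decrease its expected maximum.

Divide the square into $a$ columns and $b$ rows. Give the cells independent centered Gaussian weights of variance $1/(ab)$. Let $G(a,b)$ be the expected maximum weight of a monotone union of cells.

**Lemma 1.** *For large $m$, $G(m,m)\ge c\log^{3/4}m$.*

*Proof.* Take $\nu=m^2\log m$, and let $N^*$ be the largest number of points in a cell. Then $\mathbb EN^*\le C\log m$. The boundary of a monotone set cuts at most $2m$ cells. Rounding the set to the grid therefore changes its sum by at most $2mN^*$.

Condition on the positions of the points. By Jensen's inequality, the expected maximum with fair signs is at most $\sqrt{\pi/2}$ times that with standard Gaussian weights. By (F4), we may then raise the variance of every cell to $N^*$. With (F1), this gives
$$c\,m\log^{5/4}m\le\Phi(\nu)\le Cm\sqrt{\log m}\;G(m,m)+Cm\log m .$$
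The claim follows. ∎

**Lemma 2.** *Let $x_{i,u}\in[m]\cup\{\infty\}$ be independent marks, where $i$ ranges over a finite set and $u\in[T]$. Suppose that their laws do not depend on $u$ and that $\sum_i\mathbb P(x_{i,u}<\infty)\le3$. Then*
$$\mathbb E\max_{I,r}\Big|\sum_{u\in I}\sum_i\big(\mathbf 1\{x_{i,u}\le r(u)\}-\mathbb P(x_{i,u}\le r(u))\big)\Big|\le C\sqrt T\log^{3/4}(2m),$$
*where $I$ ranges over subintervals of $[T]$ and $r:I\to\{0,\dots,m\}$ is nondecreasing.*

*Proof.* Define $\Phi_m(\nu)$ like $\Phi(\nu)$, using only the monotone sets whose lower boundary is horizontal within each of $m$ equal columns. We first show that
$$\Phi_m(\nu)\le C\sqrt\nu\log^{3/4}(2m).\tag{4}$$
For $\nu\le m^6$, this follows from (F1). For $\nu\ge m^6$, use a grid of $m$ columns and $m^2$ rows. By (F2), the expected maximum over monotone unions of cells differs from $\sqrt\nu\,G(m,m^2)$ by at most $m^3\le\sqrt\nu$. Taking $\nu=m^6$ and using (F1) gives $G(m,m^2)\le C\log^{3/4}(2m)$.

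It remains to bound the error from rounding to the grid. A cell contains $\mu=\nu/m^3\ge1$ points on average. By Doob's inequality, the largest absolute partial sum in a cell has fourth moment at most $C\mu^2$. The expected error in one column is thus at most $C(m^2\mu^2)^{1/4}=C\sqrt\nu/m$. Summing over the columns proves (4).

We now reduce the lemma to (4). Extend $r$ by $0$ before $I$ and by $m$ after $I$. The sum over $I$ is then a difference of two sums over $[T]$, so we may assume $I=[T]$. By symmetrization, it suffices to bound the expected maximum of $\sum\pm\mathbf 1\{x_{i,u}\le r(u)\}$, with independent fair signs.

Replace each signed mark by a Poisson(1) number of independent copies. The new expected maximum is at least $1-1/e$ times the old one. To see this, discard all copies but the first using (F4), and then apply Jensen's inequality to the indicators that a first copy exists.

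The number of marks equal to $x$ at time $u$ is now Poisson with mean $\mu_x$, where $\sum_x\mu_x\le3$. Divide the square into $4m$ columns and $T$ rows. Assign $\lceil m\mu_x\rceil$ adjacent columns to each value $x$, in increasing order. Place its marks uniformly in these columns and in row $u$. By (F4), we may add independent signed points until each cell has mean $1/m$. Each $r$ defines a monotone set, so the expected maximum is at most $\Phi_{4m}(4T)$. ∎

## Appendix B: Proof of Theorem 1

In this appendix, constants may depend on $\kappa$. Let $N_l(t)$ be the number of vehicles waiting after slot $t$ whose routes contain link $l$.

The queue sizes are determined by the arrival indicators and the routes of released vehicles. Hence, given $Q(t)$, the routes of the waiting vehicles are independent and have their original laws. In particular,
$$\mathbb EN_l(t)=\sum_iP_{il}\,\mathbb EQ_i(t).\tag{5}$$

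Define
$$M_l(t)=\max_{0\le s\le t}\Big[N_l(s)-\frac\varepsilon2(t-s)\Big].$$
We show at the end of the proof that, for each link $j$, there is a process $F_j(t)$ such that
$$M_j(t)\le F_j(t)\qquad\text{or}\qquad\Big(1+\frac1{2\kappa}\Big)M_j(t)\le M_k(t)+F_j(t).\tag{6}$$
Here $k$ is a link upstream of $j$, and neither $k$ nor the choice between the two cases is random. We also show that
$$\mathbb EF_j(t)\le f:=CL^{3/2}/\varepsilon.\tag{7}$$
Induction from the roots gives $\mathbb EN_j(t)\le\mathbb EM_j(t)\le2\kappa f$ for all $j$ and $t$. We now convert this into a bound on the total queue.

*On-ramps with $\rho_i\le1/2$.* Condition on an arrival at on-ramp $i$ in slot $u$, and let this vehicle be released in slot $u+w$. The conditional mean of $N_i(u)$ is at most $2\kappa f+2$. Link $i$ is occupied in slots $u+1,\dots,u+w$, so $N_i$ has drift $\rho_i-1\le-1/2$ during these slots. Since $N_i\ge0$, optional stopping gives $\mathbb Ew\le2(2\kappa f+2)$. Therefore, the time average of $\mathbb EQ_i$ is at most $C\lambda_if$.

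*On-ramps with $\rho_i>1/2$.* Let $\omega_l$ be the minimum of $\beta_j$ over the children $j$ of $l$, with $\omega_l=1$ if there is no child. The flows from $l$ to its children sum to at most $\rho_l$, and each is at most $(1-\omega_l)\rho_l$. Their squares therefore sum to at most $(1-\omega_l)\rho_l^2$. By (1), $\rho_j^2$ exceeds the square of the flow from the parent of $j$ by at most $2\lambda_j$. Summing over all links gives $\sum_l\omega_l\rho_l^2\le2\Lambda$. Thus,
$$\sum_{l:\,\rho_l\ge1/4}\omega_l\le32\Lambda.\tag{8}$$

Fix $i$ with $\lambda_i>0$ and $\rho_i>1/2$. Start at link $i$. As long as the current link $l$ satisfies $\rho_l\ge1/4$ and $P_{il}\ge1/2$, move to a child that attains $\omega_l$. By (1) and (2), a move lowers the load by at most $\omega_l$ and lowers $P_{il}$ by at most $\kappa\omega_l$. Hence the sum of $\omega_l$ over the visited links satisfying both conditions is at least $1/(4\kappa)$. This also holds if the walk stops because there is no child. It follows that
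$$\sum_{l:\,\rho_l\ge1/4}\omega_lP_{il}\ge\frac1{8\kappa}.$$
By (5) and (8),
$$\sum_{i:\,\rho_i>1/2}\mathbb EQ_i(t)\le8\kappa\sum_{l:\,\rho_l\ge1/4}\omega_l\,\mathbb EN_l(t)\le C\Lambda f .$$
The two cases together give $W_{\rm greedy}\le Cf$.

### Proof of (6)

Number the links on the path from the root to $j$ as $1,\dots,j$. Put $N_0=0$ and $\beta_1=0$. Let $E_l(s)$ count the vehicles waiting after slot $s$ that use link $l-1$ but not link $l$, with $E_1=0$.

Let $k$ be the largest index in $[j-1]$ such that $\beta_{k+1}+\dots+\beta_j\ge1$. Let $k=0$ if there is none. In both cases this sum is at most $2$. Set
$$\gamma=\frac1{2\kappa}\sum_{l=k+1}^j\beta_l\le1 .$$
If $k\ge1$, then $\gamma\ge1/(2\kappa)$. A vehicle that uses one of the links $k+1,\dots,j$ either uses $j$ or leaves the path within this stretch. The total arrival rate of such vehicles is therefore at most $3$.

Partition these links into consecutive *blocks* $\{x_{r-1}+1,\dots,x_r\}$, $r\in[m]$, where $x_0=k$ and $x_m=j$. Call all links and on-ramps of a block except the first *inner*. Working downstream, make each block as long as possible subject to its inner on-ramps having total rate at most $\varepsilon/8$. The inner on-ramps of a block and the first on-ramp of the next block then have total rate above $\varepsilon/8$. Hence,
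$$m\le\min\{n,25/\varepsilon\}.$$
Vehicles that use a given block arrive at rate at most $1-7\varepsilon/8$.

We need two error terms. For an interval $I'$ of slots and a nondecreasing map $r:I'\to[m]$, consider the following two counts:

- the vehicles that arrive in a slot $u\in I'$ and use block $r(u)$;
- the vehicles that arrive in a slot $u\in I'$ at an inner on-ramp of block $r(u)$.

Let $\Xi(I)$ be the largest absolute deviation of either count from its mean, over all $I'\subseteq I$ and all $r$.

Next, split each block into its first link and the set of its inner links. For each of the at most $2m$ resulting sets $J$, put
$$e_J(s)=\sum_{l\in J}\Big(\frac{\beta_l}{2\kappa}N_{l-1}(s)-E_l(s)\Big).$$
With $\eta=\varepsilon/(8\kappa)$, define
$$F_j(t)=\max_{0\le s\le t}\Big[3\,\Xi((s,t])-\eta(t-s)\Big]+\sum_J\max_{0\le s\le t}\Big[e_J(s)-\frac{\eta(t-s)}{2m}\Big].\tag{9}$$

Fix $t'\le t$ and put $s_m=t'$. For $r=m,\dots,1$, let $s_{r-1}$ be the last slot $s\le s_r$ after which all queues of block $r$ are empty. Write
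$$y_r=N_{x_r}(s_r),\qquad\Delta=t'-s_0,\qquad\Xi=\Xi((s_0,t]).$$
Let $X_r$ be the number of arrivals in $(s_{r-1},s_r]$ that use block $r$, minus $s_r-s_{r-1}$.

After each slot in $(s_{r-1},s_r]$, some queue of block $r$ is nonempty. Under the greedy policy, that slot therefore carries a vehicle that uses block $r$. Counting the waiting vehicles that use the block at the two ends of this interval gives
$$y_r+\sum_{l=x_{r-1}+2}^{x_r}E_l(s_r)\le y_{r-1}-E_{x_{r-1}+1}(s_{r-1})+X_r.\tag{10}$$
By the definition of $\Xi$,
$$\sum_{r'>r}X_{r'}\le\Xi-\frac{7\varepsilon}8(t'-s_r).$$
Thus, (10) implies $y_r\ge y_m-\Xi$ for $0\le r\le m$.

The inner queues of block $r$ are empty at $s_{r-1}$. At $s_r$, they therefore hold at most $\Xi+\varepsilon\Delta/8$ vehicles. So, for each inner link $l$ of the block,
$$N_{l-1}(s_r)\ge y_r-\Xi-\varepsilon\Delta/8 .$$
For the first link $l$ of the block, $N_{l-1}(s_{r-1})=y_{r-1}$. Consequently, for every term $E_l(s)$ that appears in (10),
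$$N_{l-1}(s)\ge y_m-2\Xi-\varepsilon\Delta/8 .$$
The sum of these terms over all blocks is then at least
$$\gamma\,(y_m-2\Xi-\varepsilon\Delta/8)-\sum_Je_J(s_J),$$
for some slots $s_J\in[s_0,t]$.

We sum (10) over $r$, and use $\gamma\le1$ and (9). This gives
$$(1+\gamma)N_j(t')\le N_k(s_0)+F_j(t)+2\eta(t-s_0)-\frac{3\varepsilon}4(t'-s_0).\tag{11}$$

Suppose that $k\ge1$. Substituting $N_k(s_0)\le M_k(t)+\varepsilon(t-s_0)/2$ gives
$$(1+\gamma)\Big[N_j(t')-\frac\varepsilon2(t-t')\Big]\le M_k(t)+F_j(t)+\Big(2\eta-\frac\varepsilon4\Big)(t'-s_0)+\Big(2\eta-\frac{\gamma\varepsilon}2\Big)(t-t').$$
The last two terms are nonpositive. Maximizing over $t'$ gives the second case of (6). If $k=0$, then $N_k=0$, and (11) gives the first case in the same way.

### Proof of (7)

We begin with the second term of (9). Condition on $Q(s)$, and reveal the route of each waiting vehicle one link at a time. By (2), a vehicle that uses link $l-1$ fails to use link $l$ with probability at least $\beta_l/\kappa$. This step therefore multiplies $\exp e_J(s)$ by a factor whose conditional mean is at most
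$$\exp\Big(\frac{\beta_l}{2\kappa}-(1-e^{-1})\frac{\beta_l}\kappa\Big)\le1 .$$
Hence $\mathbb E\exp e_J(s)\le1$. By Jensen's inequality, the second term of (9) has mean at most
$$2m\log\sum_{h\ge0}e^{-\eta h/(2m)}\le2m\log\Big(1+\frac{2m}\eta\Big)\le\frac{CL}\varepsilon .$$
The last step uses $m\le\min\{n,25/\varepsilon\}$ and $m\log(1/(m\varepsilon))\le1/\varepsilon$.

We turn to the first term. A vehicle whose first and last blocks are $a$ and $b$ uses block $r$ exactly when
$$\mathbf 1\{a\le r\}-\mathbf 1\{b\le r-1\}=1 .$$
The count of inner arrivals is a difference of the same kind. Lemma 2 therefore gives $\mathbb E\,\Xi(I)\le C\sqrt T L^{3/4}$ when $|I|=T$.

Resampling the arrivals of one slot changes $\Xi(I)$ by at most the number of old and new arrivals that use the stretch. This number has a bounded second moment. The Efron–Stein inequality [18] thus gives $\operatorname{Var}\Xi(I)\le CT$.

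Choose $T=\lceil CL^{3/2}/\eta^2\rceil$ so that $3\,\mathbb E\,\Xi(I)\le\eta T/2$. Extend the arrival process to nonpositive slots, and cut the slots up to $t$ into intervals $I_1,I_2,\dots$ of length $T$, going backward. The function $\Xi$ is monotone and subadditive in the interval. The first term of (9) is therefore at most
$$\eta T+\max_{h\ge0}\sum_{g=1}^h\big(3\,\Xi(I_g)-\eta T\big).$$
The summands are i.i.d. By (F3), the mean of this expression is at most $\eta T+C/\eta\le CL^{3/2}/\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

The policy is route-blind, so we may regard each route as drawn when its slot is claimed. By induction from the roots, a slot reaches on-ramp $i$ unclaimed with probability $1-\sum_{a\ne i}u_aP_{ai}$. Hence $D(t)$ has mean $u(t)$ given the earlier slots, and $\xi(t)$ is a bounded martingale difference.

The law of $(A,D)$ does not depend on the queues. Its cycles are i.i.d., and
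$$Q_i(t)=\big(Q_i(t-1)+A_i(t)-D_i(t)\big)^+.\tag{12}$$

Let $\Sigma$ be the covariance matrix of $A-D$ in one slot when $\lambda=u=\lambda^*$. Call link $j$ *saturated* if its load under $\lambda^*$ is one, and write $p_j=(P_{ij})_i$.

We show at the end of the proof that there are a number $K$, with $1+\log n\le K\le C\log n$, and vectors $b_j$ and $v_i$ such that, for every saturated $j$,
$$(\Sigma p_j)_i=\lambda_i^*\langle v_i,b_j\rangle,\qquad\|b_j\|\le\sqrt K,\qquad\|v_i\|\le2\sqrt K\Big(1+\log\frac1{\lambda_i^*}\Big).\tag{13}$$
If each on-ramp has a single route, then moreover $\|v_i\|\le\sqrt K$.

*Choice of parameters.* Let $V$ be the matrix with rows $\lambda_i^*v_i^{\mathsf T}$. Let $w=C_1K$, where $C_1$ is a large absolute constant. Set
$$S=w^2VV^{\mathsf T}+n^{-2}I,\qquad\Gamma=\tfrac12\Sigma S^{-1},\qquad H=(wn)^3 .$$

*The limiting process.* Let $B$ be a Brownian motion with covariance $\Sigma$, and let
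$$dZ=-\Gamma Z\,ds+dB,\qquad Z(0)=0 .$$
Since $\Gamma S+S\Gamma^{\mathsf T}=\Sigma$, the covariance of $Z(s)$ is $S-e^{-\Gamma s}Se^{-\Gamma^{\mathsf T}s}\preceq S$. Thus $\operatorname{Var}Z_i(s)\le S_{ii}$. For saturated $j$, (13) gives $\Sigma p_j=Vb_j$, and so
$$\operatorname{Var}\big(p_j^{\mathsf T}\Gamma Z(s)\big)\le\tfrac14\,b_j^{\mathsf T}V^{\mathsf T}S^{-1}Vb_j\le\frac K{4w^2}.$$

We use a standard consequence of Dudley's bound and Gaussian concentration [18]. Suppose that a continuous centered Gaussian process $X$ on $[0,H]$ satisfies $\mathbb EX_s^2\le\sigma^2$ and $\mathbb E(X_s-X_{s'})^2\le M\sigma^2|s-s'|$. Then, for $x\ge0$,
$$\mathbb P\Big(\sup_s|X_s|\ge\sigma\big(C\sqrt{\log(2+MH)}+x\big)\Big)\le2e^{-x^2/2}.$$

Here $\operatorname{tr}\Sigma\le n$, $\|\Gamma\|\le n^3$, and $1/n\le\sqrt{S_{ii}}\le3w^{3/2}$. The equation for $Z$ then shows that we can take $M\le(wn)^C$ for both $Z_i$ and $p_j^{\mathsf T}\Gamma Z$. Therefore,
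$$\Big(\mathbb E\sup_{s\le H}Z_i(s)^2\Big)^{1/2}\le C\sqrt{S_{ii}\log(wn)}.\tag{14}$$
Let $\mathcal E$ be the event that $\sup_{s\le H}|p_j^{\mathsf T}\Gamma Z(s)|\ge1/2$ for some saturated $j$. We have $w/\sqrt K=C_1\sqrt K$ and $\log(wn)\le\log C_1+2K$. Taking $C_1$ large thus gives
$$\mathbb P(\mathcal E)\le(wn)^{-10}.\tag{15}$$

*One cycle.* Let $\varepsilon\to0$ with everything else fixed. By (M4), $u(t)=\lambda^*+O(\sqrt\varepsilon)$ in every slot. At $u=\lambda^*$, the denominator in (M1) is at least $\lambda_i^*>0$. Hence the conditional covariance of $\xi(t)$ tends to $\Sigma$ uniformly.

Put $B^\varepsilon(t)=\varepsilon\sum_{s\le t}\xi(s)$. With time scaled by $\varepsilon^2$, the martingale functional central limit theorem [19, Thm. 7.1.4] shows that $B^\varepsilon$ converges in law to $B$. By (3) and Gronwall's inequality, $(B^\varepsilon,z)$ converges in law to $(B,Z)$. By the Azuma and Gronwall inequalities, all moments of the maxima of both processes remain bounded.

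For small $\varepsilon$, a perturbation of size $O(\sqrt\varepsilon)$ cannot make $u$ negative or overload an unsaturated link. A saturated link has load at most $1-\varepsilon/2+\varepsilon p_j^{\mathsf T}\Gamma z(t-1-d)$. The upper limit of the probability that (M4) is triggered in a cycle is therefore at most $\mathbb P(\mathcal E)$.

Within a cycle, define
$$y(t)=\varepsilon\sum_{s\le t}\big(A(s)-D(s)\big)+\frac{\varepsilon^2t}{2n}\mathbf 1,\qquad Y_i=\max_t|y_i(t)|.$$
Until (M4) is triggered, (3) gives
$$y(t)=z(t)+\varepsilon^2\Gamma\sum_{s=t-d}^{t-1}z(s).$$
Afterwards, $y$ has the same increments as $B^\varepsilon$. By (14), (15), and the Cauchy–Schwarz inequality,
$$\limsup_{\varepsilon\to0}(\mathbb EY_i^2)^{1/2}\le C\sqrt{S_{ii}\log(wn)}+C\sqrt H\,\mathbb P(\mathcal E)^{1/4}\le C\sqrt{S_{ii}\log(wn)}.\tag{16}$$

*The queues.* By (12), $Q_i(t)$ is the largest sum of $A_i-D_i$ over a possibly empty interval ending at $t$. After multiplication by $\varepsilon$, any part of a cycle contributes at most $2Y_i$. A whole cycle contributes at most $2Y_i-H/(2n)$.

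Number the cycles backward, starting from $0$ for the cycle that contains $t$. Then
$$\varepsilon Q_i(t)\le2Y_i^{(0)}+2Y_i^{(1)}+\max_{h\ge1}\sum_{g=2}^h\Big(2Y_i^{(g)}-\frac H{2n}\Big).$$
For large $C_1$ and small $\varepsilon$, (16) implies $H/(2n)\ge4(\mathbb EY_i^2)^{1/2}$. Fact (F3) now gives $\varepsilon\,\mathbb EQ_i(t)\le5(\mathbb EY_i^2)^{1/2}$ for all $t$.

Let $\Lambda^*=\sum_i\lambda_i^*$. We have $\Lambda^*\ge1$, and by concavity $\sum_i\lambda_i^*\log(1/\lambda_i^*)\le\Lambda^*\log n$. Hence (13) gives
$$\sum_i\sqrt{S_{ii}}\le1+w\sum_i\lambda_i^*\|v_i\|\le C\Lambda^*K^{5/2}.$$
With (16), this yields $\limsup\varepsilon W_{\rm LF}\le CK^3$. If each on-ramp has a single route, the last sum is at most $C\Lambda^*K^{3/2}$, which yields $CK^2$.

### Proof of (13)

We first construct nonempty sets of links, called *pieces*, with two properties. Each link lies in at most $K$ pieces, and each route is a disjoint union of at most $K$ pieces. The construction is a form of the heavy path decomposition [20].

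Let $\sigma_x$ be the number of links in the subtree of link $x$. Number the links from $0$ in depth-first order, always visiting a child with the largest subtree last. A *chain* is a maximal path that always continues to this last child. A piece is a nonempty intersection of a chain with a dyadic interval of numbers. Each link lies in $O(\log n)$ pieces.

The subtree size at least halves when a route changes chains, so a route meets $O(\log n)$ chains. Its portion in each chain is the intersection of that chain with an interval. In particular, the first and last portions need $O(\log n)$ pieces each.

Any other portion starts at the top link $x$ of its chain, ends at a link $y$, and is followed by the top link $x'$ of the next chain. This portion equals the intersection of its chain with $[0,h)$ for every integer $h\in[y+1,y+\sigma_{x'}+1]$. Choose $h$ divisible by a power of two larger than $\sigma_{x'}/2$. The binary expansion of $h$ splits $[0,h)$ into dyadic intervals of distinct lengths, all larger than $\sigma_{x'}/2$. Since $h-x\le\sigma_x$, at most one of those that meet $[x,h)$ is longer than $\sigma_x$. The portion therefore needs at most $3+\log_2(\sigma_x/\sigma_{x'})$ pieces. These logarithms telescope along the route, so $K=O(\log n)$ suffices.

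Let $b_j$ be the indicator vector of the pieces that contain link $j$. Let $\chi(p)$ be the indicator vector of a fixed decomposition of route $p$. Let $\bar\chi_i$ be its mean over the routes of on-ramp $i$. Then
$$\langle b_j,\chi(p)\rangle=\mathbf 1\{j\in p\},\qquad\langle b_j,\bar\chi_i\rangle=P_{ij},$$
and all these vectors have norm at most $\sqrt K$.

Consider one slot with $\lambda=u=\lambda^*$. Let $\chi_a$ be the vector of the route drawn at on-ramp $a$, and put
$$\zeta=\sum_aD_a(\chi_a-\bar\chi_a),\qquad\text{so that}\qquad\mathbb E\zeta=0 .$$
A saturated link $j$ is covered by at most one claim, and by one claim on average. It is therefore covered by exactly one claim almost surely. This gives
$$p_j^{\mathsf T}D=1-\langle b_j,\zeta\rangle .$$
Since $A$ and $D$ are independent, it follows that
$$(\Sigma p_j)_i=\lambda_i^*(1-\lambda_i^*)P_{ij}-\langle b_j,\mathbb E[D_i\zeta]\rangle .$$
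The identity in (13) thus holds with
$$v_i=(1-\lambda_i^*)\bar\chi_i-\mathbb E[\zeta\mid D_i=1].$$
If each on-ramp has a single route, then $\zeta=0$ and $\|v_i\|\le\sqrt K$.

In general, fix a unit vector $\theta$ and put $X_a=D_a\langle\theta,\chi_a\rangle/(2\sqrt K)$. The routes claimed in one slot share no link, and hence no piece. By the Cauchy–Schwarz inequality, $\sum_aX_a^2\le1/4$.

Reveal the on-ramps in downstream order. Let $\bar X_a=D_a\langle\theta,\bar\chi_a\rangle/(2\sqrt K)$. This is the mean of $X_a$ given the past and $D_a$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, each factor $\exp(X_a-X_a^2-\bar X_a)$ has conditional mean at most one. Consequently,
$$\mathbb E\exp\Big(\frac{\langle\theta,\zeta\rangle}{2\sqrt K}\Big)\le e^{1/4}.$$
The event $D_i=1$ has probability $\lambda_i^*$. Jensen's inequality, conditional on this event, gives
$$\mathbb E\big[\langle\theta,\zeta\rangle\mid D_i=1\big]\le2\sqrt K\Big(\frac14+\log\frac1{\lambda_i^*}\Big).$$
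Maximizing over $\theta$ and adding $\|\bar\chi_i\|\le\sqrt K$ proves the bound on $\|v_i\|$. ∎

## Appendix D: Proof of Theorem 3

Put $q=1-1/n$ and $m=\lfloor\min\{n,1/\varepsilon\}^{1/2}\rfloor$. Let $T\le\varepsilon^{-3}$ be a multiple of $m$, to be chosen later, and let $t\ge T$.

A *staircase* is a sequence of integers $t-T\le s_0\le\dots\le s_n=t$. Define its weight as
$$\Psi(s)=\sum_{i=1}^nq^{n-i}\sum_{u=s_{i-1}+1}^t\big(A_i(u)-\lambda_i\big).$$
We show at the end of the proof that, in both cases of the theorem,
$$\sum_i\mathbb EQ_i(t)\ge\mathbb E\max_s\Psi(s)-\varepsilon T-C\big(\sqrt T+1/\varepsilon\big).\tag{17}$$

Divide the last $m\lfloor(n-1)/m\rfloor$ on-ramps into $m$ equal consecutive groups. Divide $(t-T,t]$ into $m$ equal intervals. We restrict attention to staircases for which $s_{i-1}$ is constant on each group and is an endpoint of one of these intervals. For the remaining on-ramps we fix $s_{i-1}=t-T$, so their contribution has mean zero.

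The rest of $\Psi(s)$ is the total weight of a monotone union of cells in an $m\times m$ grid. Every such union occurs. The cell weights are independent, and each is a sum of independent centered variables bounded by $1$. Since $q^{n-i}\ge1/e$ and $\lambda_i=\rho/n$, each cell has variance at least $cT/m^2$.

By (F2), replacing the cell weights by Gaussians changes the expected maximum by at most $m^2\le1/\varepsilon$. By (F4), lowering all their variances to $cT/m^2$ does not increase it. Lemma 1 therefore gives, for an absolute constant $c_1>0$,
$$\mathbb E\max_s\Psi(s)\ge c_1\sqrt T\log^{3/4}m-1/\varepsilon .$$

Let $T$ be the multiple of $m$ nearest to $c_1^2\log^{3/2}m/(4\varepsilon^2)$. Then (17) yields
$$\sum_i\mathbb EQ_i(t)\ge\frac{c\log^{3/2}m-C\log^{3/4}m}{\varepsilon}\qquad\text{for all }t\ge T .$$
We have $\Lambda\le2$ and $\log m\ge cL$. Taking $n_0$ large proves the theorem.

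### Proof of (17)

Define $N_k$ as in Appendix B. Let $\hat A_k(s,s']$ be the number of arrivals in $(s,s']$ that use link $k$, minus its mean $\rho(s'-s)$. A slot carries at most one vehicle on link $k$. Hence, under every policy,
$$N_k(s')\ge N_k(s)+\hat A_k(s,s']-\varepsilon(s'-s).\tag{18}$$
Let $\mathcal A$ be the $\sigma$-field generated by all arrival indicators. Since $P_{ik}=q^{k-i}$ for $i\le k$, every staircase satisfies
$$\mathbb E\Big[\sum_{k=1}^nq^{n-k}\hat A_k(s_{k-1},s_k]\;\Big|\;\mathcal A\Big]=\Psi(s).\tag{19}$$

*Case (a).* Under a route-blind policy, the release slot of a vehicle is independent of its own route, given $\mathcal A$. Therefore,
$$\mathbb E[N_k(s)\mid\mathcal A]=\sum_{i\le k}q^{k-i}\,\mathbb E[Q_i(s)\mid\mathcal A]\ge q\,\mathbb E[N_{k-1}(s)\mid\mathcal A].$$
Apply this inequality and (18) alternately along a staircase. By (19),
$$\mathbb E[N_n(t)\mid\mathcal A]\ge\Psi(s)-\varepsilon T .$$
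This holds for all staircases simultaneously. Since $\sum_iQ_i\ge N_n$, (17) follows.

*Case (b).* Put $\delta=n^{-2}$. Fix $i<k$ and a slot $s$. List the vehicles that have arrived at on-ramp $i$ by slot $s$ and use link $k-1$, starting from the most recent. Each exits before link $k$ with probability $1/n$, independently of the others.

Let $e_{ik}(s)$ be the maximum, over initial segments of this list, of the number of such exits minus $(1/n+\delta)$ times the length of the segment. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give
$$\mathbb P\big(e_{ik}(s)>x\big)\le e^{-8\delta x}.$$
Let $e^*=\sum_{i<k}\max_{t-T\le s\le t}e_{ik}(s)$. By a union bound,
$$\mathbb Ee^*\le Cn^4\log(2+T)\le C/\varepsilon,$$
where we used $n\le\varepsilon^{-1/5}$ and $T\le\varepsilon^{-3}$.

The queues are first-in first-out. Whatever the policy does, the waiting vehicles in each list therefore form an initial segment. Thus,
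$$N_k(s)\ge(q-\delta)N_{k-1}(s)-\sum_{i<k}e_{ik}(s).$$
Combining this with (18) gives, for every staircase,
$$N_n(t)\ge\sum_{k=1}^n(q-\delta)^{n-k}\hat A_k(s_{k-1},s_k]-\varepsilon T-e^* .$$

Each coefficient differs from $q^{n-k}$ by at most $n\delta$. By Doob's inequality, the maximum of $|\hat A_k|$ over subintervals of $(t-T,t]$ has mean at most $C\sqrt T$. Replacing $q-\delta$ by $q$ therefore costs at most $Cn^2\delta\sqrt T=C\sqrt T$ in expectation.

Finally, choose a staircase that maximizes $\Psi$. It is $\mathcal A$-measurable, so taking expectations and using (19) gives (17). ∎
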